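\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde x}
\newcommand{\Lcl}{L_{\mathrm{cl}}}
\newcommand{\sign}{\mathrm{sign}}

\title{Every Classifier Can Be a Local Margin Maximizer:\\ Arbitrary Overfitting in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once gradient flow on a 2-layer ReLU network fits its training data, it converges in direction to a KKT point of a max-margin problem. This fact is known to force tempered overfitting in one dimension and, under further assumptions, benign overfitting when the dimension far exceeds the sample size. We prove that between these extremes it need not constrain the test error at all, even for local optima that attract gradient flow. First, for inputs drawn uniformly from a smooth surface in $\R^5$, with any target function and any level of label noise, \emph{every} classifier is approximated by such a local optimum as the sample size $m$ grows. Second, for uniform inputs on $\Sp^{d-1}$ with a constant target and small noise, the clean test errors of such local optima become dense in $[0,1]$ whenever $d^3\le m\le\exp(d^{1/4})$. Thus one dataset admits benign, tempered and catastrophic solutions, as well as solutions that are wrong almost everywhere.
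\end{abstract}

\section{Introduction}

Neural networks are routinely trained until they fit every label, including the wrong ones, and they often still predict well. Such overfitting is called \emph{benign} if the error against the clean labels tends to $0$, \emph{catastrophic} if it tends to $\frac12$, and \emph{tempered} if it stays in between \cite{BLLT,Mal}. A basic goal of the theory is to predict which of these occurs.

A central tool is the theorem of Lyu and Li \cite{LL} and Ji and Telgarsky \cite{JT}: after fitting the data, gradient flow converges in direction to a KKT point of a max-margin problem. A property of all KKT points is therefore a property of the trained network, whatever the initialization and the trajectory were.

Kornowski, Yehudai and Shamir \cite{KYS} applied this tool to 2-layer ReLU networks, with a constant target whose labels are flipped with probability $p$. In dimension $d=1$, they proved that every KKT point has clean error between $\Omega(p^5)$ and $O(\sqrt p)$, and that every local optimum has error $\Theta(p)$. For $m$ uniform inputs on a sphere of dimension $d\gg m^2$, they proved benign overfitting under additional assumptions. Their experiments show a gradual passage from one behavior to the other. They asked what can be proved in constant dimension $d>1$, and when $d$ is subquadratic in $m$.

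It is natural to expect that in these regimes every KKT point, or at least every local optimum, overfits in a manner between tempered and benign. We show that this fails in both regimes, and that every test error is possible.

\paragraph{Our contributions:}
\begin{itemize}[leftmargin=*]
\item \textbf{Every classifier in fixed dimension (Theorem~\ref{thm:fixed}).} We give one input distribution in $\R^5$ with the following property. For any target function, any noise level and any classifier $g$, with probability tending to one the max-margin problem has a local optimum that agrees with $g$ on all but an $\epsilon$ fraction of the inputs. The classifier $g$ need not be related to the labels.
\item \textbf{Every test error on the sphere (Theorem~\ref{thm:sphere}).} In exactly the spherical model of \cite{KYS}, with small noise and $d^3\le m\le\exp(d^{1/4})$, every value in $[0,1]$ is approximately the clean error of a local optimum.
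\item \textbf{Gradient flow can reach these solutions (Proposition~\ref{prop:cert}).} Each solution is the limit of gradient flow from an open set of initializations, and remains a local optimum at all larger widths.
\end{itemize}

These are statements about which limits are possible. We do not claim that the bad ones are likely under a standard random initialization.

\subsection{Related work}

The positive results closest to ours are univariate. Safran, Vardi and Lee \cite{SVL} bounded the number of linear regions of every KKT point, and \cite{KYS} builds on their analysis. Drabik et al.\ \cite{Dra} recently characterized the univariate optima, and showed that with a free skip connection all KKT points are global optima. Joshi, Vardi and Srebro \cite{JVS} treat univariate regression. In high dimension, Frei et al.\ \cite{FVBS} derived benign overfitting of leaky ReLU networks from the KKT conditions. Karhadkar et al.\ \cite{Kar} reached $d=\Omega(m)$ through approximate margin maximization.

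On the negative side, Vardi, Shamir and Srebro \cite{VSS} gave datasets on which gradient flow reaches KKT points that are not global or even local optima. Their results concern the value of the margin. For networks without biases and orthogonal inputs, \cite[Proposition 4.6]{KYS} gives a KKT point with error about $\frac12$. Liu, Papailiopoulos and Achlioptas \cite{LPA} showed empirically that adversarial initializations lead to poor interpolants. Conversely, a designed initialization yields benign overfitting for regression in fixed dimension \cite{PBK}. Our solutions are true local optima, for networks with biases and for i.i.d.\ samples much larger than the dimension.

Fitting a small group of examples with a few dedicated neurons is an old idea from the study of memorization \cite{Baum}. The difficulty here is to do so at a local optimum while controlling the predictions away from the sample.

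\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma(z)=\max\{0,z\}$ and $\tx=(x,1)$. We set $\sign(0)=-1$. The letters $c,C$ denote positive constants that may change from line to line.

\paragraph{Setting.} The sample $(x_i,y_i)_{i=1}^m\subset\Sp^{d-1}\times\{\pm1\}$ is i.i.d., and $I_\pm=\{i:y_i=\pm1\}$ are the \emph{positives} and \emph{negatives}. A network of width $n$ is
\[
N_\theta(x)=\sum_{j=1}^n v_j\sigma(w_j\cdot x+b_j),
\]
and all its parameters are trained. When the labels are those of a target $f^*$ flipped independently with probability $p$, the clean error is $\Lcl(N)=\Pr_x[\sign N(x)\ne f^*(x)]$.

\paragraph{Implicit bias.} Let $\ell$ be the exponential or logistic loss, and let $\hat L(\theta)=\sum_i\ell(y_iN_\theta(x_i))$. The max-margin problem is
\begin{equation}\label{eq:mm}
\min\ \|\theta\|^2\quad\text{s.t.}\quad y_iN_\theta(x_i)\ge1\ \text{ for all } i.
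\end{equation}
Gradient flow and KKT points are defined using the Clarke subdifferential. Every local minimum of \eqref{eq:mm} is a KKT point \cite{LL}.

\begin{theorem}[\cite{LL,JT}]\label{thm:LL}
Suppose that gradient flow on $\hat L$ reaches a point with $\hat L(\theta)<\ell(0)$. From then on, $\tilde\gamma(\theta)=\ell^{-1}(\hat L(\theta))/\|\theta\|^2$ is nondecreasing. Moreover $\|\theta\|\to\infty$, and $\theta$ converges in direction to a KKT point of \eqref{eq:mm}.
\end{theorem}

We call a local minimum $\theta$ of \eqref{eq:mm} \emph{attracting} if, from a nonempty open set of initializations, gradient flow converges in direction to a parameter vector that computes $N_\theta$. Any initialization with a positive density thus has positive probability of producing the classifier $\sign N_\theta$.

\section{Arbitrary classifiers in fixed dimension}

Identify $\R^5$ with the traceless symmetric $3\times3$ matrices under the Frobenius norm, and define
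\[
\phi:\Sp^2\to\Sp^4,\qquad \phi(z)=\sqrt{3/2}\,\bigl(zz^\top-I/3\bigr).
\]
The image of $\phi$ is the Veronese surface, a smooth compact surface on which rotations act transitively.

\begin{theorem}\label{thm:fixed}
Let $x=\phi(z)$ with $z$ uniform on $\Sp^2$, and suppose that $p\le\Pr[y=1\mid x]\le1-p$ for some $p>0$. Let $g:\R^5\to\{\pm1\}$ be measurable and let $\epsilon>0$. With probability tending to $1$ as $m\to\infty$, for every width $n\ge m$, Problem~\eqref{eq:mm} has an attracting local minimum $\theta$ with
\[
\Pr_x[\sign N_\theta(x)\ne g(x)]\le\epsilon .
\]
\end{theorem}

The assumption covers every target $f^*$ and every noise level in $(0,\frac12)$. The choice $g=f^*$ gives benign overfitting, while $g=-f^*$ gives clean error tending to $1$. In particular, no sample size guarantees that all local minima beat a random guess. The theorem extends to every $d\ge5$ by padding the inputs with zeros, since the additional weights only add to the norm and receive no gradient.

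We outline the proof, which is given in Appendices~\ref{app:cert} and~\ref{app:fixed}. We partition the negatives into groups $B_1,\dots,B_J$ and use the network
\begin{equation}\label{eq:net}
N(x)=1-\sum_{j=1}^J\sigma(u_{B_j}\cdot\tx),
\end{equation}
where $u_B$ solves
\begin{equation}\label{eq:grp}
\min\ \|u\|\quad\text{s.t.}\quad u\cdot\tx_i\ge2\ \ (i\in B),\qquad u\cdot\tx_i\le0\ \ (i\in I_+).
\end{equation}
Two conditions make this network a local minimum. No neuron may be active on a negative from another group. Also, changing the constant term must not reduce the norm, which is ensured if a few positives constrain two neurons each.

On the Veronese surface, affine functions of $x$ are quadratic forms in $z$. A neuron can therefore be supported on a thin ellipse through two distant negatives. If four positives lie in the right places around this ellipse and no other point is nearby, then this neuron solves \eqref{eq:grp}. For any constant $L$, this happens for a constant fraction of the pairs of negatives with an ellipse of width $L/m$. Each negative thus has $\Theta(m)$ possible partners. We first use a few pairs with large $L$ to cover the set $\{g=-1\}$. We then find a perfect matching of the other negatives with small $L$, whose ellipses have little total area.

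\section{Arbitrary overfitting on the sphere}

The preceding construction uses the geometry of its input distribution. Our second result shows that local minima can have arbitrary error for the uniform distribution as well.

\begin{theorem}\label{thm:sphere}
There is an absolute constant $p_0>0$ such that the following holds. Let $x$ be uniform on $\Sp^{d-1}$, let $f^*\equiv1$, and fix a noise level $p\in(0,p_0]$ and $\epsilon>0$. Let $d\to\infty$ with $d^3\le m\le\exp(d^{1/4})$. With probability tending to $1$, for every $q\in[0,1]$ and every width $n\ge(m\log m)/d$, Problem~\eqref{eq:mm} has an attracting local minimum $\theta$ with
\[
|\Lcl(N_\theta)-q|\le\epsilon .
\]
\end{theorem}

For example, with $m=d^{100}$ and an arbitrarily small fixed noise level, some local minimum predicts $-1$ on almost the entire sphere. In one dimension, the same local optimality forces error $\Theta(p)$ \cite[Theorem 3.2]{KYS}.

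The proof, given in Appendix~\ref{app:sphere}, again uses \eqref{eq:net}, now with groups of size $k=\Theta(d/\log m)$. Each neuron is active on a cap of measure $\Theta(d/m)$, so a test point activates about $p\log m$ neurons. When $k$ is close to the largest size for which \eqref{eq:grp} is feasible, the neurons are steep and the output is negative almost everywhere. When $k$ is four times smaller, their sum concentrates around a value $O(p)$ and the output is positive. Intermediate sizes give intermediate errors.

The obstacle is that a typical cap contains about $pd$ negatives from other groups, and it must contain none. This has probability $e^{-O(pd)}$ per group. To overcome it, we split the negatives into blocks whose partitions offer $e^{\Omega(d)}$ choices per group. A second moment argument then finds a successful partition of every block. The resulting constant $p_0$ is very small, and we make no attempt to optimize it.

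\section{Discussion}

Local margin maximization determines the type of overfitting in one dimension, but it leaves the test error undetermined in the two settings studied here. An explanation of the behavior seen in experiments must therefore use more information. Candidates include the distribution of the initialization and approximate global optimality, which is available for very wide networks under further assumptions \cite{CB}.

Several cases remain open. Theorem~\ref{thm:fixed} concerns a surface, and we do not know whether its conclusion holds for a full-dimensional density or for $2\le d\le4$. Theorem~\ref{thm:sphere} does not cover spheres of fixed dimension, samples smaller than $d^3$, or large noise. It would also be useful to estimate the sizes of the basins of attraction, since they determine which local minima training actually finds.

\appendix

\section{A criterion for attracting local minima}\label{app:cert}

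When \eqref{eq:grp} is feasible, its solution $u_B$ is unique. A feasible $u$ is the solution if and only if
\begin{equation}\label{eq:mult}
\frac{u}{\|u\|}=\sum_{i\in B}\lambda_i\tx_i-\sum_{i\in I_+}\nu_i\tx_i
\end{equation}
for some nonnegative multipliers that vanish on the slack constraints. Taking the inner product with $u$ gives $\|u_B\|=2\sum_{i\in B}\lambda_i$. Let $e=(0,\dots,0,1)\in\R^{d+1}$.

\begin{proposition}\label{prop:cert}
Let $B_1,\dots,B_J$ partition $I_-$. Suppose that the solutions $u_j=u_{B_j}$ exist, with multipliers $(\lambda_i)_{i\in B_j}$ and $(\nu_{ij})_{i\in I_+}$, and that:
\begin{enumerate}[label=(\roman*)]
\item $u_j\cdot\tx_i<0$ for all $j$ and all $i\in I_-\setminus B_j$;
\item every $h\ne0$ with $h\cdot\tx_i\ge0$ for all $i\in I_+$ satisfies
\[
D(h):=h\cdot e+\sum_{i\in I_-}\lambda_i\,h\cdot\tx_i-\sum_{i\in I_+}\bigl(\max_j\nu_{ij}\bigr)\,h\cdot\tx_i>0 .
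\]
\end{enumerate}
Then for every $n\ge J+1$, the function \eqref{eq:net} is computed by an attracting local minimum of \eqref{eq:mm}. For $n=J+1$ this local minimum is strict.
\end{proposition}

\begin{proof}
Consider the convex program of minimizing $\sum_{j=0}^J\|u'_j\|$ subject to
\begin{equation}\label{eq:cvx}
u'_0\cdot\tx_i-\sum_{j\ge1}\sigma(u'_j\cdot\tx_i)\ge1\ \ (i\in I_+),\qquad (u'_0-u'_j)\cdot\tx_i\le-1\ \ (i\in B_j).
\end{equation}
Take a feasible point and put $h=u'_0-e$. The constraints say that $\sum_{j\ge1}\sigma(u'_j\cdot\tx_i)\le h\cdot\tx_i$ on $I_+$, and that $u'_j\cdot\tx_i\ge2+h\cdot\tx_i$ on $B_j$. By Cauchy--Schwarz and \eqref{eq:mult},
\[
\|u'_0\|\ge1+h\cdot e,\qquad
\|u'_j\|\ge\|u_j\|+\sum_{i\in B_j}\lambda_i\,h\cdot\tx_i-\sum_{i\in I_+}\nu_{ij}\,\sigma(u'_j\cdot\tx_i).
\]
Summing, the objective is at least $1+\sum_j\|u_j\|+D(h)$. By (ii), an optimal point has $h=0$, and then each $u'_j$ is feasible for \eqref{eq:grp}. Hence $(e,u_1,\dots,u_J)$ is the unique optimum.

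Let $n=J+1$, and let $\theta^*$ compute \eqref{eq:net} with balanced neurons, meaning $|v_j|=\|(w_j,b_j)\|$. For $\theta$ near $\theta^*$, put $u'_j=|v_j|(w_j,b_j)$. By (i), the constraints of \eqref{eq:mm} coincide with \eqref{eq:cvx} near $\theta^*$. Also $\|\theta\|^2\ge2\sum_j\|u'_j\|$, with equality only for balanced neurons. So $\theta^*$ is a strict local minimum. At any nearby KKT point, stationarity forces the neurons to be balanced, and the KKT conditions become those of the convex program. So there is no other KKT point near $\theta^*$.

Let $\gamma(\theta)=\min_iy_iN_\theta(x_i)/\|\theta\|^2$. The direction of $\theta^*$ is a strict local maximum of $\gamma$ on the unit sphere of parameters. Choose a closed neighborhood $V$ of this direction that contains the direction of no other KKT point and satisfies $0<\max_{\partial V}\gamma<\gamma(\theta^*)$. The set
\[
\bigl\{\theta:\ \theta/\|\theta\|\in\operatorname{int}V,\ \ \tilde\gamma(\theta)>\max\nolimits_{\partial V}\gamma\bigr\}
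\]
is open. It is nonempty because $\tilde\gamma(a\theta^*)\to\gamma(\theta^*)$ as $a\to\infty$. Since $\gamma\ge\tilde\gamma$, Theorem~\ref{thm:LL} shows that the direction of a flow started in this set never reaches $\partial V$. It therefore converges to the direction of $\theta^*$.

For $n>J+1$, split the constant neuron into $n-J$ equal balanced copies. All copies stay active under small perturbations, so they add linearly to a single $u'_0$. Local minimality follows from the triangle inequality. For attraction, use the open set above and initialize the surplus neurons with $b_j<-\|w_j\|$. These neurons never move, and they vanish from the limiting direction.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Since $\phi(z)=\phi(-z)$, we regard the inputs as points of the projective plane, with the angular distance and the uniform probability measure $\mu$. The functions $u\cdot\tx$ are exactly the quadratic forms $z^\top Az$, and $u\mapsto A$ is a linear bijection onto the symmetric matrices.

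\subsection{Gadgets}

Let $a,b$ be unit vectors at angle $\alpha\in(0,\pi/2)$, let $o$ be a unit vector orthogonal to both, and let $\delta>0$. We give coordinates $(s,\xi)$ to the point in the direction of
\[
\psi(s,\xi)=\tfrac{1-s}2\,a+\tfrac{1+s}2\,b+\delta\xi\,o .
\]
Thus $a=(-1,0)$ and $b=(1,0)$. In these coordinates, the \emph{window} of $(a,b)$ is the disk of radius $5$ about the origin, and the \emph{core} is the disk of radius $\frac12$. The four \emph{slots} are the disks of radius $\epsilon_0$ about $(0,\pm4)$ and $(2,\pm\sqrt{12})$, where $\epsilon_0$ is a small absolute constant.

When $\alpha$ is bounded below and $\delta$ is small, each of these sets has measure $\Theta(\alpha\delta)$. The window has diameter at most $6\alpha$ and lies within $8\delta$ of the line $ab$. The core and the slots are at distance $\Omega(\alpha)$ from $a$ and $b$.

An ordered pair $(a,b)$ of negatives is a \emph{$\delta$-gadget} if its window contains exactly four other sample points, all positive and one in each slot. An \emph{odd $\delta$-gadget} is defined in the same way, except that it also has one negative in its core.

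\begin{lemma}\label{lem:gadget}
Let $B$ be the set of negatives of a $\delta$-gadget, possibly odd, with angle at least $\alpha_0$. If $\delta$ is small enough in terms of $\alpha_0$, then $u_B$ exists. Moreover $u_B\cdot\tx<0$ outside the window, $u_B\cdot\tx>2$ on the core, and the four positives have multipliers at least $c\delta^{-2}$.
\end{lemma}

\begin{proof}
Represent $u$ by the quadratic polynomial $f(s,\xi)=\psi^\top A\psi$, so that $u\cdot\tx=f/\|\psi\|^2$. Let $[f]$ be the coefficient of $\xi^2$ in $f$. Checking the six monomials gives the identity
\begin{equation}\label{eq:id}
\tfrac14f(-1,0)+\tfrac34f(1,0)-\tfrac38\sum_\pm f(0,\pm4)-\tfrac18\sum_\pm f(2,\pm\sqrt{12})=-15[f].
\end{equation}
These six evaluations are linearly independent. Indeed, if all vanish then $[f]=0$. So $f$ vanishes on the lines $s=0$ and $s=2$ and at $(1,0)$, which forces $f=0$.

Choose $f$ equal to $2$ at $(\pm1,0)$ and to $0$ at the four positives. For small $\epsilon_0$, its coefficients are close to those of $\frac2{15}(16-s^2-\xi^2)$. We have $\|\psi\|=1$ at $a$ and $b$, and $\|\psi\|^2\le1+\delta^2$ on the core. Hence the corresponding $u$ is feasible for \eqref{eq:grp}, is negative outside the window, and exceeds $2$ on the core.

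As $\delta\to0$, the linear map $f\mapsto\delta^2A$ converges to $f\mapsto[f]\,oo^\top$, uniformly for $\alpha\ge\alpha_0$. The form $(o\cdot z)^2=\frac23\phi(o)\cdot\phi(z)+\frac13$ corresponds to a vector of norm $\sqrt5/3$. So the gradient of $f\mapsto\delta^2\|u\|$ at our polynomial converges to $\sqrt5/45$ times the functional \eqref{eq:id}. Expand this gradient in the evaluations at the six actual points. For small $\epsilon_0$ and $\delta$, the coefficients have the signs shown in \eqref{eq:id} and are bounded away from zero. Since $\|\psi\|=\Theta(1)$ at these points, this is \eqref{eq:mult} with multipliers of order $\delta^{-2}$.
\end{proof}

\subsection{Finding gadgets}

We take $\delta=L/m$ for a constant $L$, and repeatedly use the following \emph{Poisson approximation}. Condition on boundedly many sample points, and consider several pairs of them. Suppose that the angles of the pairs, and the angles between their lines, are bounded below. Then the windows have measure $O(1/m)$, and their intersections have measure $O(1/m^2)$. Up to $o(1)$ in total variation, the unconditioned points in the different windows therefore form independent Poisson processes of intensity $m\mu$, with independent labels.

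In particular, suppose that a pair of negatives at angle $\alpha$ has no other conditioned point in its window. It is then a gadget with probability between $p^4\chi(\alpha)-o(1)$ and $\chi(\alpha)+o(1)$. Here $\chi=\chi_L$ is the limiting probability of the required pattern with labels ignored, a positive continuous function on $(0,\pi/2]$. In each application below, the lines are almost surely distinct under the limiting law of the conditioned points. Thus the estimates can be averaged over these points by bounded convergence.

\begin{lemma}[Covering]\label{lem:cover}
Let $K\subset O$ with $K$ compact and $O$ open, and let $\eta>0$. There are $\rho,L>0$ such that the following holds with probability at least $1-11\sqrt\eta-o(1)$. There is a family of at most $\sqrt\eta\,m$ gadgets with $\delta=L/m$, angles at least $\rho$, disjoint endpoints and windows inside $O$, whose cores cover $K$ up to measure $\sqrt\eta$.
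\end{lemma}

\begin{proof}
Choose a small $\rho$ such that every set of diameter at most $12\rho$ that meets $K$ lies in $O$. In this proof we only use pairs with angle in $[\rho,2\rho]$, and we set $\chi=0$ for other angles. Let $H=\int\chi(\alpha(a,b))\,d\mu(b)$, which does not depend on $a$. Mark each ordered pair of indices independently with probability $\eta/(Hm)$, and call a marked gadget \emph{chosen}.

The expected number of chosen gadgets is at most $(\eta+o(1))m$. Given the positions of a pair and that it is chosen, the expected number of other chosen gadgets sharing an endpoint with it is at most $4\eta+o(1)$.

Fix a point $z$, and let $F$ count the chosen gadgets whose core contains $z$. By rotation invariance, a random pair at a given angle has $z$ in its core with probability equal to the measure of the core. Hence $\E F\ge c\,p^6\eta\rho L$ for large $m$.

Condition two disjoint pairs on having $z$ in their cores. Their lines then have independent uniform directions, so the Poisson approximation applies. Two pairs that share an endpoint contribute $O(m^3\cdot m^{-2}\cdot m^{-2})$ to $\E[F(F-1)]$; the factors count indices, marks and positions. Thus $\operatorname{Var}F\le\E F+o(1)$.

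Let $F'$ count those of the $F$ gadgets that share an endpoint with another chosen gadget. Then $\E F'\le(4\eta+o(1))\E F$, and
\[
\Pr[F=F']\le\Pr[F<\E F/2]+\Pr[F'\ge\E F/2]\le\frac4{\E F}+8\eta+o(1).
\]
For large $L$, this is at most $10\eta+o(1)$. Keep the chosen gadgets that share no endpoint with another and whose windows meet $K$. Integrate over $z\in K$, and apply Markov's inequality to the uncovered measure and to the number of gadgets.
\end{proof}

Now fix a small $\kappa>0$, and call a gadget \emph{thin} if $\delta=\kappa/m$.

\begin{lemma}[Degrees]\label{lem:deg}
There is $c_\kappa>0$, depending on $\kappa$ and $p$, such that with probability at least $1-C\kappa-o(1)$, every negative $a$ belongs to at least $c_\kappa m$ thin gadgets $(a,b)$ of angle at least $\pi/3$.
\end{lemma}

\begin{proof}
Condition on $a$, and divide the directions $[0,\pi)$ of lines through $a$ into $m$ equal sectors. Call a sector \emph{successful} if it contains some $b$ at angle at least $\pi/3$ from $a$ such that $(a,b)$ is a thin gadget when all other points within $m^{-0.45}$ of $a$ are ignored.

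Each sector is successful with probability bounded below. To see this, note that the relevant part of the sector has measure $\Theta(1/m)$. For each index $j$, with probability $\Omega(1/m)$ the $j$th point is the only negative there and forms a gadget with $a$. These events are disjoint.

A point at distance $r$ from $a$ can only lie in windows whose direction is within $O(\delta/r)$ of its own. It therefore affects $O(1/r)$ sectors. So replacing one sample point changes the status of $O(m^{0.45})$ sectors. By McDiarmid's inequality, except with probability $\exp(-\Omega(m^{0.1}))$, each of the ranges $[0,\pi/4]$ and $[\pi/2,3\pi/4]$ contains $\Omega(m)$ successful sectors. We take a union bound over $a$.

It remains to restore the ignored points. With probability $1-C\kappa$, no two sample points are within $\sqrt\kappa/m$ of each other. With probability $1-o(1)$, every sample point has at most one other within $m^{-0.8}$, and at most $m^{0.15}$ others within $m^{-0.45}$. The point nearest to $a$ then spoils an arc of directions of length $O(\sqrt\kappa)$, which misses one of the two ranges. The other ignored points spoil $O(m^{0.95})$ sectors in total.
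\end{proof}

\begin{lemma}[Edges between large sets]\label{lem:mix}
For every $\beta>0$ there is $\alpha_0>0$ such that, with probability $1-o(1)$, any two disjoint sets of at least $\beta m$ negatives are joined by a thin gadget of angle at least $\alpha_0$.
\end{lemma}

\begin{proof}
Let $f_m$ be the probability of failure. Fix $M$, and call the first $2M$ sample points $a_1,\dots,a_M$ and $b_1,\dots,b_M$. Let $E$ be the event that all of them are negative and that no $(a_i,b_j)$ is a thin gadget of angle at least $\alpha_0$. By exchangeability, $\Pr[E]\ge(\beta^{2M}-o(1))f_m$.

Let $\zeta$ be the measure of a ball of radius $\alpha_0$. Given the $a_i$, each $b_j$ is within $\alpha_0$ of at least $M/4$ of them with probability at most $4\zeta$. So except with probability $2^M(4\zeta)^{M/4}$, at least $M^2/2$ pairs $(a_i,b_j)$ have angle at least $\alpha_0$. Choose $\alpha_0$, independently of $M$, so that this probability is at most $(\beta/2)^{2M}$. The Poisson approximation gives
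\[
\Pr[E]\le(\beta/2)^{2M}+(1-c)^{M^2/2}+o(1),
\]
where $c>0$ does not depend on $M$. Hence $\limsup_m f_m\le4^{-M}+\beta^{-2M}(1-c)^{M^2/2}$. Let $M\to\infty$.
\end{proof}

\begin{lemma}[Shared positives]\label{lem:lock}
With probability $1-o(1)$, there are twelve thin gadgets and one thin odd gadget, with angles at least $\pi/3$ and disjoint sets of negatives, and a set $T$ of six positives, such that the following holds. Each point of $T$ lies in a slot of at least two of the twelve gadgets, and $\sum_{i\in T}|h\cdot\tx_i|\ge\|h\|/\log m$ for all $h\in\R^6$.
\end{lemma}

\begin{proof}
Condition on the first $M$ sample points. With probability tending to one as $M\to\infty$, they include six positives, which form $T$, and a negative $z_0$. The vectors $(\tx_i)_{i\in T}$ are almost surely linearly independent, so the last inequality holds for large $m$.

Split the remaining indices into thirteen nearly equal classes. Given a point of $T$ and a class, count the thin gadgets of angle at least $\pi/3$ with both endpoints in the class and this point in a slot. The mean is $\Theta(m)$. Disjoint pairs are asymptotically independent, as in Lemma~\ref{lem:cover}, and overlapping pairs contribute $O(m)$ to the second moment. By Chebyshev's inequality, the count is positive with probability $1-o(1)$. Use two classes for each point of $T$. The same argument in the last class gives an odd gadget with $z_0$ in its core. Finally, let $M\to\infty$.
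\end{proof}

\subsection{Completing the proof}

Choose a compact set $K$ and an open set $O$ with $K\subset\{g=-1\}\subset O$ and $\mu(O\setminus K)\le\epsilon/2$. Fix a small $\kappa$, and then $\eta$ with $\sqrt\eta\le\min\{\kappa,c_\kappa/5\}$. Apply Lemmas~\ref{lem:cover}--\ref{lem:lock}, with $\beta=c_\kappa/5$. All their conclusions hold with probability $1-O(\kappa)-o(1)$.

\paragraph{The partition.} Take the twelve gadgets of Lemma~\ref{lem:lock}, together with the odd gadget if $|I_-|$ is odd. Add the gadgets of Lemma~\ref{lem:cover}, except for the at most $27$ that share a negative with one already taken. The set $V$ of remaining negatives has even size. Join two of its points if, in some order, they form a thin gadget of angle at least $\min\{\alpha_0,\pi/3\}$. This graph has minimum degree at least $c_\kappa m/2$.

The graph has a perfect matching. Otherwise, a maximum matching misses two vertices $a,a'$, all of whose neighbors are matched. Let $W$ and $W'$ be the sets of partners of the neighbors of $a$ and of $a'$. They contain disjoint subsets of size at least $\beta m$, so Lemma~\ref{lem:mix} gives an edge between them. This edge yields an augmenting path from $a$ to $a'$, a contradiction. Adding the matching, we obtain a partition of $I_-$ into $J\le m/2$ gadgets.

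\paragraph{Local optimality.} Condition (i) of Proposition~\ref{prop:cert} holds by Lemma~\ref{lem:gadget}, since no window contains a negative from another group. For (ii), equation \eqref{eq:mult} gives
\[
D(h)=h\cdot e+\sum_j\frac{h\cdot u_j}{\|u_j\|}+\sum_{i\in I_+}\Bigl(\sum_j\nu_{ij}-\max_j\nu_{ij}\Bigr)h\cdot\tx_i .
\]
Every term of the last sum is nonnegative. For $i\in T$, the coefficient is at least $cm^2$, because two of the $\nu_{ij}$ are that large. Hence $D(h)\ge(cm^2/\log m-J-1)\|h\|>0$.

\paragraph{The classifier.} The network \eqref{eq:net} is negative on every core and equals $1$ outside the windows. Its sign can therefore differ from $g$ only on $O\setminus K$, on the uncovered part of $K$, and on the thin windows. These sets have total measure at most $\epsilon/2+O(\kappa)+o(1)$. Since $\kappa$ is arbitrarily small, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:sphere}}\label{app:sphere}

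We condition on the labels and assume that $pm/2\le|I_-|\le2pm$. The inputs remain i.i.d.\ with the uniform law $\mu$. Constants in $O(\cdot)$ are absolute, although how large $d$ must be depends on $p$. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $m$.

Let $Q(a)=\Pr_x[\sqrt d\,w\cdot x\ge a]$ for a unit vector $w$. Then $Q(a)\le e^{-a^2/2}$ for $a\ge0$ \cite{Ball}. By its explicit formula, the joint density of one or two coordinates of $\sqrt d\,x$ is $1+o(1)$ times the Gaussian density on the ball of radius $d^{1/5}$. Define $t$ by $Q(t)=d/m$. Then
\[
(\tfrac43-o(1))\log m\le t^2\le2\log m,\qquad Q(a)=\Theta(e^{-a^2/2}/a)\quad\text{for }1\le a\le10t .
\]
Since $\log m\le d^{1/4}$, an event that fails with probability $e^{-cd/t^4}$ holds w.o.p.

Write $x_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian. W.o.p., all the ratios $\|g_i\|/\sqrt d$ are within $t^{-2}$ of $1$. The singular values of a $k\times d$ Gaussian matrix lie within $\sqrt k+a$ of $\sqrt d$, except with probability $2e^{-a^2/2}$. Hence, w.o.p.:
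\begin{enumerate}[label=(S\arabic*)]
\item A fixed set $B$ of $k\le d/t^2$ inputs has Gram matrix $G$ with $\|G-I\|=O(1/t)$. Moreover $\|\sum_Bx_i\|^2=k(1+O(t^{-2}))$, by comparison with $\sum_Bg_i/\sqrt d$.
\item Every matrix of at most $d$ inputs has norm $O(t)$, and the matrix of all inputs has norm $O(\sqrt{m/d})$.
\end{enumerate}

\subsection{One group and two groups}

Let $\bar w_B$ be the unit vector in the direction of $\sum_{i\in B}x_i$.

\begin{lemma}\label{lem:one}
Fix $B\subset I_-$ of size $k$, and suppose that $\tau=\sqrt{d/k}$ lies in $[t+\frac{\log t}{3t},3t]$. W.o.p., $u_B$ exists and equals $\frac2{\Delta_B}(\sqrt d\,w_B,-t_B)$ for a unit vector $w_B$, where:
\begin{enumerate}[label=(\alph*)]
\item $Q(t_B)\le30d/m$, \ $t_B=t+O(1/t)$, and $\Delta_B=\tau-t+O(1/t)$;
\item $\|w_B-\bar w_B\|=O(1/t)$;
\item $\Lambda_B:=\sum_{i\in B}\lambda_i=(1+o(1))\sqrt d/(\tau-t)$, \ $\|\nu\|=O(\Lambda_B/\sqrt d)$, and $\|\lambda\|=O(t\Lambda_B/\sqrt d)$.
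\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A direction that is constant on $B$.} By (S1) and the identity $G^{-1}=2I-G+(G-I)^2G^{-1}$, we have $\one^\top G^{-1}\one=k(1+O(t^{-2}))$. Let $w^\circ$ be the unit vector in the direction of $\sum_B(G^{-1}\one)_ix_i$. Then $\sqrt d\,w^\circ\cdot x_i$ has the same value $\tau^\circ=\tau+O(1/t)$ for all $i\in B$. Let $P$ be the projection onto the orthogonal complement of the points of $B$.

\emph{Avoiding the positives.} We claim that for some $t_1=t+O(1/t)$, w.o.p.\ every $\nu\ge0$ satisfies
\begin{equation}\label{eq:gordon}
\sum_{i\in I_+}\nu_i\bigl(\sqrt d\,w^\circ\cdot x_i-t_1\bigr)+\frac{\sqrt d}{4t}\|\nu\|\le\frac{\sqrt d}t\Bigl\|P\sum_{i\in I_+}\nu_ix_i\Bigr\|.
\end{equation}
We use Gordon's inequality in the form given in \cite{TOH}. For a standard Gaussian matrix $\Gamma$, independent standard Gaussian vectors $g',g''$, a continuous function $\varphi$, and $a,v$ ranging over compact sets,
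\[
\Pr\Bigl[\min_a\max_v\bigl(a^\top\Gamma v+\varphi(a)\bigr)<c\Bigr]\le2\Pr\Bigl[\min_a\max_v\bigl(\|a\|g'\cdot v+\|v\|g''\cdot a+\varphi(a)\bigr)\le c\Bigr].
\]
Condition on the points of $B$ and on $\xi_i=w^\circ\cdot g_i$ for $i\in I_+$. Let $\Gamma$ have rows $Pg_i$. Let $a$ range over nonnegative unit vectors, and let $v$ range over vectors of norm $1/t$ in the range of $P$. Take $\varphi(a)=\sum_ia_i(t_2-\xi_i)$ with $t_2=t+K/t$. The min-max on the right is at least $\|g'\|/t-F$, where
\[
F^2=\sum_{i\in I_+}\sigma(\xi_i-g''_i/t-t_2)^2,\qquad
\E F^2\le\frac{Cm}{t^3}\exp\Bigl(-\frac{t_2^2}{2(1+t^{-2})}\Bigr)\le Ce^{-K}\frac d{t^2}.
\]
Here the expectation is over both $\xi$ and $g''$. The function $F$ is $\sqrt2$-Lipschitz in these variables. So for a large absolute $K$, Gaussian concentration gives $F\le\sqrt d/(4t)$ and $\|g'\|\ge\frac23\sqrt d$ w.o.p. Hence the min-max on the left is at least $\sqrt d/(3t)$ w.o.p. By homogeneity we may substitute $a_i=\nu_i\sqrt d/\|g_i\|$, which gives \eqref{eq:gordon} with $t_1=t_2+3/t$.

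For $v$ in the range of $P$ with $\|v\|\le1/t$, put $u(v)=(\sqrt d(w^\circ+v),-t_1)$. Then
\[
\|u(v)\|=\sqrt d\,(1+O(t^{-2})),\qquad u(v)\cdot\tx_i=\Delta^\circ:=\tau^\circ-t_1>0\quad(i\in B).
\]
By \eqref{eq:gordon} and the minimax theorem, some such $v$ has $u(v)\cdot\tx_i\le0$ on $I_+$. So \eqref{eq:grp} is feasible, and
\begin{equation}\label{eq:Lam}
\sqrt d/\Delta_B\le\|u_B\|/2=\Lambda_B\le(1+O(t^{-2}))\sqrt d/\Delta^\circ .
\end{equation}
In particular, $\Delta_B\ge\tau-t-O(1/t)$.

\emph{The cap is small.} We use the compression argument of \cite{BHMZ}. Almost surely, at most $d$ positives are tight at $u_B$, and discarding slack constraints does not change the solution. Split the positives into $2d$ nearly equal parts. The solution computed from some $d$ of these parts then equals $u_B$. For a fixed choice of $d$ parts, this solution is independent of the other positives, of which there are at least $m/5$. Therefore $\Pr[Q(t_B)>30d/m]\le4^de^{-6d}$. So w.o.p.\ $t_B\ge t-O(1/t)$.

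\emph{Proof of (a) and (b).} Averaging the constraints on $B$ and using (S1) gives
\[
t_B+\Delta_B\le(\tau+O(1/t))\,w_B\cdot\bar w_B .
\]
Together with the lower bounds on $t_B$ and $\Delta_B$, this proves (a). It also gives $w_B\cdot\bar w_B\ge1-O(t^{-2})$, which is (b).

\emph{Proof of (c).} The estimate of $\Lambda_B$ follows from \eqref{eq:Lam} and (a). Choose $v$ of norm $1/t$ opposite to $P\sum_i\nu_ix_i$, and take the inner product of \eqref{eq:mult} with $u(v)$. By \eqref{eq:gordon} and \eqref{eq:Lam},
\[
\Lambda_B\Delta^\circ+\frac{\sqrt d}{4t}\|\nu\|\le\|u(v)\|\le(1+O(t^{-2}))\Lambda_B\Delta_B=\Lambda_B\bigl(\Delta^\circ+O(1/t)\bigr).
\]
This bounds $\|\nu\|$. Finally, $\nu$ has at most $d$ nonzero entries. So (S1), \eqref{eq:mult} and (S2) give $\|\lambda\|\le2\|\sum_B\lambda_ix_i\|\le2+O(t)\|\nu\|=O(t\Lambda_B/\sqrt d)$.
\end{proof}

Call $B$ \emph{regular} if the conclusions of Lemma~\ref{lem:one} hold. This depends only on the points of $B$ and on the positives. Let $C_B=\{x:u_B\cdot\tx\ge0\}$ if $B$ is regular, and let $C_B=\emptyset$ otherwise.

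\begin{lemma}\label{lem:two}
For two fixed disjoint groups as in Lemma~\ref{lem:one}, $|w_B\cdot w_{B'}|\le C/t^2$ w.o.p., and $|w_B\cdot w_{B'}|\le t^{-3}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The vector $\bar w_{B'}$ is uniform and independent of $(w_B,\bar w_B)$, and the same holds with the groups exchanged. So w.o.p.\ the products $w_B\cdot\bar w_{B'}$, $\bar w_B\cdot w_{B'}$ and $\bar w_B\cdot\bar w_{B'}$ are $O(t^{-2})$. By Lemma~\ref{lem:one}(b), so is $(w_B-\bar w_B)\cdot(w_{B'}-\bar w_{B'})$. This proves the first claim.

For the second, condition on the points of $B$, on the set $T$ of positives tight at $u_B$, and on their positions. We may assume that $\mu(C_B)\le30d/m$. The other positives are i.i.d.\ uniform outside this cap. Generate them by drawing uniform points and then resampling those that fall in the cap.

Let $u'$ solve \eqref{eq:grp} for $B'$ against the points drawn before resampling. Lemma~\ref{lem:one} applies to $u'$, and the joint law of $u'$ and its tight points is rotation invariant. We have $u'=u_{B'}$ unless a tight point of $u'$ was resampled, or the cap of $u'$ contains a point of $T$ or a resampled point. Each of these events has probability $O(d^2/m)=o(1)$. The direction of $u'$ is uniform given $w_B$, so their inner product exceeds $t^{-3}$ in absolute value with probability at most $2e^{-d/(2t^6)}=o(1)$.
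\end{proof}

\subsection{Selecting the groups}

Set
\[
\epsilon_1=10^{-5},\quad c_1=\epsilon_1^2/100,\quad r=\lceil m^{c_1}\rceil,\quad \tau_0=t+\frac{\log t}{2t},\quad k_0=\lfloor d/\tau_0^2\rfloor .
\]
Since $(rk_0)^2=o(m)$, we can split $I_-$ by index into \emph{blocks} of size $rk_0$ or $rk_0+1$. For $r\le R\le4r$, an \emph{$R$-partition} of a block is an ordered partition into $R$ groups of prescribed sizes, each equal to $k=\lfloor rk_0/R\rfloor$ or $k+1$. These groups have $\tau=\tau_0\sqrt{R/r}+o(1/t)$, so Lemma~\ref{lem:one} applies to them. Also $k\ge d/(10\log m)$.

\begin{lemma}\label{lem:select}
If $p_0$ is small enough, then with probability $1-o(1)$ one can select, for every block and every $R$, an $R$-partition into regular groups $B$ such that $C_B$ contains no negative outside $B$. Moreover, for each $R\in\{r,4r\}$, the groups selected in all the blocks satisfy $|w_B\cdot w_{B'}|\le C/t^2$ for all distinct pairs, and $|w_B\cdot w_{B'}|\le t^{-3}$ for all but an $o(1)$ fraction of the pairs.
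\end{lemma}

\begin{proof}
\emph{Step 1: groups with little overlap have nearly disjoint caps.} There are at most $m^2(Cr)^{3k_0}\le e^{3c_1d}$ sets of $3k_0$ points inside the union of two blocks. Apply the singular value bound with $a=\epsilon_1\sqrt d/4$. W.o.p., all these sets have $\|G-I\|\le\epsilon_1$.

On this event, regular groups with $|B\cap B'|\le\epsilon_1k$ have $w_B\cdot w_{B'}\le3\epsilon_1$, by Lemma~\ref{lem:one}(b). Suppose that $l\le100$ groups pairwise overlap this little. A point in all their caps has $\sqrt d\,x\cdot\sum w_B\ge l(t-O(1/t))$, while $\|\sum w_B\|^2\le l(1+3\epsilon_1l)$. The bound on $Q$ gives
\begin{equation}\label{eq:caps}
\mu(C_{B_1}\cap\dots\cap C_{B_l})\le m^{-0.66\,l}.
\end{equation}

\emph{Step 2: large overlaps are rare.} Fix a block and $R$. Let $\pi,\pi'$ be independent uniform $R$-partitions. Let $X$ count the groups of $\pi'$ that share more than $\epsilon_1k$ points with some group of $\pi$.

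Generate $\pi'$ by a random ordering of the block. To bound $\Pr[X\ge f]$, specify $f$ groups of $\pi'$. For each of them, specify a group of $\pi$ and $\lceil\epsilon_1k\rceil$ positions. Fewer than half of all positions are specified. So, given the earlier ones, each position falls in its specified group with probability at most $4/R$. Hence, for an absolute $c_2>0$,
\begin{equation}\label{eq:overlap}
\Pr[X\ge f]\le\bigl(R^2\,2^{k+1}(4/R)^{\epsilon_1k}\bigr)^f\le e^{-c_2fd}.
\end{equation}
The same count shows that two independent random groups overlap in more than $\epsilon_1k$ points with probability at most $e^{-c_2d}$. This remains true if one point is removed from the block.

\emph{Step 3: no point lies in many caps.} Let $Z$ be the set of negatives outside the block. Let $\tilde Z$ be an auxiliary set of $|Z|$ fresh uniform points, drawn independently for each block and each $R$. Fix one of the two group sizes. For $z$ in the block or in $Z\cup\tilde Z$, consider the subsets $B$ of the block that have this size and omit $z$. Let $\rho(z)$ be the fraction of them with $z\in C_B$.

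These caps are independent of $z$. Use the Gram bound of Step~1 for the block without $z$, and expand $\rho(z)^{100}$ as an average over $100$ independent groups. On the event that this Gram bound holds, Steps 1 and 2 give $\E_z\rho(z)^{100}=O(m^{-66})$. By Markov's inequality and a union bound, with probability $1-O(m^{-5})$ we have $\rho(z)\le m^{-0.6}$ for all such $z$ and both sizes.

Call $\pi$ \emph{admissible} if its groups are regular, its pairs of groups satisfy the first bound of Lemma~\ref{lem:two}, and no $C_B$ contains a point of the block outside $B$. By Markov's inequality, w.o.p.\ the first two conditions fail for at most a quarter of the partitions. The third fails for a fraction at most $(rk_0+1)Rm^{-0.6}=o(1)$. So at least half of the partitions are admissible.

\emph{Step 4: avoiding the negatives of the other blocks.} Put
\[
U_\pi=\bigcup_{B\in\pi}C_B,\qquad T_\pi=(Z\cup\tilde Z)\cap U_\pi,\qquad Y=|T_\pi\cap T_{\pi'}| .
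\]
Step~3 gives $\Pr_{\pi,\pi'}[Y>0]\le2mR^2m^{-1.2}$. By \eqref{eq:caps}, $\mu(U_\pi\cap U_{\pi'})\le30dX/m+R^2m^{-1.3}$. Averaging over the at most $4pm$ points of $Z\cup\tilde Z$, Jensen's inequality gives
\[
\E_{Z,\tilde Z}\bigl(\E_{\pi,\pi'}4^Y\bigr)^{100}\le\E_{\pi,\pi'}\exp\bigl(4^{101}pm\,\mu(U_\pi\cap U_{\pi'})\bigr)\le2 .
\]
The last inequality follows from \eqref{eq:overlap} if $30\cdot4^{101}p_0\le c_2/2$. So with probability $1-O(m^{-10})$ we have $\E_{\pi,\pi'}4^Y\le m^{0.1}$. Cauchy--Schwarz then yields
\begin{equation}\label{eq:delta}
\E_{\pi,\pi'}\bigl[2^Y\one\{Y>0\}\bigr]=O(m^{-0.04}).
\end{equation}

Define
\[
\Psi(\pi)=2^{|T_\pi|}\,\one\{T_\pi\subset\tilde Z\},
\]
and let $W$ be the average of $\Psi$ over the admissible partitions. Given $Z\cup\tilde Z$, the set $\tilde Z$ is a uniformly random half of it. Suppose first that each point instead joins $\tilde Z$ independently with probability $\frac12$. Then $\E W=1$ and $\E[\Psi(\pi)\Psi(\pi')]=2^Y$.

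We apply Janson's inequality \cite{Jan}. Let $W=\sum_\pi a_\pi I_\pi$, where $a_\pi\ge0$ and $I_\pi$ indicates that $T_\pi$ is contained in a random set with independent elements. The inequality states that
\[
\Pr[W\le\E W-s]\le e^{-s^2/(2\bar\Delta)},\qquad \bar\Delta=\sum_{T_\pi\cap T_{\pi'}\ne\emptyset}a_\pi a_{\pi'}\E[I_\pi I_{\pi'}].
\]
(Rational weights reduce to the unweighted case by repeating sets.) Here $\bar\Delta$ is at most four times the left side of \eqref{eq:delta}. Conditioning on an equal split multiplies probabilities by $O(\sqrt m)$. Thus $W\ge\frac12$ w.o.p.

There are at most $m$ choices of a block and $R$. So with probability $1-o(1)$, all the preceding events hold for all choices. Call this event $\mathcal E$. On $\mathcal E$, select an admissible $\pi$ with probability proportional to $\Psi(\pi)$, independently for each block and each $R$. Since $\Psi(\pi)>0$ means that $Z\cap U_\pi=\emptyset$, this proves the first claim.

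\emph{Step 5: the selected groups are typical.} Fix two blocks and $R$, and condition on their points and on the positives. On $\mathcal E$, a partition $\pi$ is selected with probability at most $4\Psi(\pi)$ times its uniform probability.

Take admissible partitions $\pi,\pi'$ of the two blocks, with weights $\Psi,\Psi'$ and unions of caps $U,U'$. Assume the Gram bound of Step~1 for these blocks. Averaging over the other negatives and the two auxiliary sets gives
\begin{align*}
\E[\Psi(\pi)\Psi'(\pi')]&\le(1+\mu(U))^{|I_-|}(1+\mu(U'))^{|I_-|}\bigl(1-\mu(U\cup U')\bigr)^{|I_-|-2rk_0-2}\\
&\le\exp\bigl(m\,\mu(U\cap U')+O(r^2d^2/m)\bigr)\le2,
\end{align*}
where we used \eqref{eq:caps}. So the probability that $\mathcal E$ holds and $(\pi,\pi')$ is selected is at most $32$ times the uniform probability. The failure probabilities in Lemma~\ref{lem:two} therefore grow by a factor of at most $32$ for selected groups from different blocks.

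Pairs within one block satisfy the first bound by admissibility, and they form an $o(1)$ fraction of all pairs. A union bound and Markov's inequality finish the proof.
\end{proof}

\subsection{Completing the proof}

Start with the selected $r$-partition of every block. Switch the blocks one at a time to their $(r+1)$-partitions, then to their $(r+2)$-partitions, and so on up to $4r$. This gives a chain of partitions of $I_-$, and hence a chain of networks \eqref{eq:net}. Each has $J=\Theta(pt^2m/d)$ groups, and $J+1\le(m\log m)/d$.

\paragraph{Local optimality.} Condition (i) of Proposition~\ref{prop:cert} holds by Lemma~\ref{lem:select}. Within one network the values of $\tau$ differ by $o(1/t)$. So all the $\Lambda_B$ equal $(1+o(1))\Lambda$ for a common $\Lambda$.

By the $\epsilon$-net theorem, with probability $1-o(1)$ every open half-space without positives has measure $O(d\log m/m)<Q(t/2)$. Hence any $h=(v,h_0)$ as in (ii) has $h_0>0$ and $\|v\|\le2\sqrt d\,h_0/t$. By (S2), the vector $(v\cdot x_i)_{i\le m}$ has norm $O(\sqrt m\,h_0/t)$. Cauchy--Schwarz and Lemma~\ref{lem:one}(c) now give
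\begin{align*}
\sum_{i\in I_-}\lambda_i\,h\cdot\tx_i&\ge(1-o(1))J\Lambda h_0-O\bigl(\Lambda h_0\sqrt{Jm/d}\bigr),\\
\sum_{i\in I_+}\bigl(\max_j\nu_{ij}\bigr)\,h\cdot\tx_i&\le\Bigl(\sum_{i,j}\nu_{ij}^2\Bigr)^{1/2}\cdot2\sqrt m\,h_0=O\bigl(\Lambda h_0\sqrt{Jm/d}\bigr).
\end{align*}
Since $m/d=o(J)$, we get $D(h)>0$. So every network in the chain is computed by an attracting local minimum.

\paragraph{The two ends of the chain.} Let $f$ and $f'$ each have the form $\one\{\cdot\ge a\}$ or $\sigma(\cdot-a)$, with $a\in[t/2,2t]$. Let $w,w'$ be unit vectors with $|w\cdot w'|\le C/t^2$. Then
\[
\E_x\bigl[f(\sqrt d\,w\cdot x)f'(\sqrt d\,w'\cdot x)\bigr]\le(1+o(1))\,e^{O(t^2|w\cdot w'|)}\;\E_x f(\sqrt d\,w\cdot x)\;\E_x f'(\sqrt d\,w'\cdot x).
\]
This follows by comparing Gaussian densities on $[0,10t]^2$; the contribution from outside this square is negligible. At either end of the chain, let $F=\sum_BF_B$, where $F_B$ is a positive multiple of such a function of $\sqrt d\,w_B\cdot x$. If the means $\E F_B$ all have the same order, then Lemma~\ref{lem:select} gives
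\begin{equation}\label{eq:var}
\operatorname{Var}_xF\le\sum_B\E F_B^2+o\bigl((\E F)^2\bigr).
\end{equation}

For $R=r$, take $F_B=\one\{u_B\cdot\tx\ge2\}$. Its threshold is $t_B+\Delta_B=\tau_0+O(1/t)$, so $\E F_B=\Theta(d/(m\sqrt t))$. Thus $\E F=\Theta(pt^{3/2})\to\infty$. By \eqref{eq:var} and Chebyshev's inequality, $F\ge1$ with probability $1-o(1)$, in which case $N(x)\le-1$. So $\Lcl=1-o(1)$.

For $R=4r$, take $F_B=\sigma(u_B\cdot\tx)$, so that $N=1-F$. Now $\Delta_B=(1+o(1))t$, which gives $\E F_B=\Theta(d/(mt^2))$ and $\E F_B^2=O(d/(mt^4))$. Thus $\E F=O(p)$, which is at most $\frac12$ for small $p_0$. By \eqref{eq:var}, $\operatorname{Var}F=o(1)$. So $\Lcl=o(1)$.

\paragraph{Intermediate errors.} Consecutive networks in the chain agree outside at most $8r$ caps, whose total measure is $O(rd/m)=o(1)$. The clean error therefore moves from $1-o(1)$ to $o(1)$ in steps of size $o(1)$, and it passes within $\epsilon$ of every $q\in[0,1]$. \qed

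\end{document}
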